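\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{A short derivation of the three-point latent information prior}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tanaka showed that the latent information prior for predicting one Bernoulli
trial from another puts masses $3/10$, $2/5$, $3/10$ on $0$, $1/2$, $1$.
We give a short self-contained proof, including existence and uniqueness.
It writes the conditional mutual information as $\log(5/4)$ minus two
nonnegative terms, which vanish together for exactly one prior.
We also give short proofs of Tanaka's results on the minimal complete class
and the minimax predictive distribution.
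\end{abstract}

\section{Introduction}

The latent information priors of \citet{Komaki2011} are a predictive
counterpart of the reference priors of \citet{Bernardo1979}. Komaki computed
them numerically for binomial models, and \citet{Tanaka2014} found the exact
answer for one observed and one future trial. Tanaka's derivation, the only
earlier one known to us, has several stages. A complete class theorem and an
optimization over beta priors give the minimax decision. Komaki's general
minimaxity theorem then fixes two moments of the prior, a perturbation argument
limits its support to four points, and a constrained minimization locates them.

In this note we replace all these stages by the evaluation of one risk function
and one power series. The method is the classical one of exhibiting a Bayes
decision whose risk is largest on the support of the prior
\citep[Section~2.11]{Ferguson1967}. Its counterpart for channel capacity is
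applied to small binomial channels by \citet{Favano2026}. The entropy
inequality that we need is also known \citep{Topsoe2001}, and so is the relevance
of such inequalities to universal prediction \citep{Topsoe2006}. Our observation
is that this inequality, with its cases of equality, settles Tanaka's problem
directly. We prove it below, so that no result is taken from these works.

Let $x,y\in\{0,1\}$ be independent given $\theta\in[0,1]$, each with law
$p_\theta(1)=\theta$, $p_\theta(0)=1-\theta$. As in \citet{Tanaka2014}, a
decision is a pair $\delta=(\delta_0,\delta_1)\in[0,1]^2$: on observing $x$, we
predict $y$ by $p_{\delta_x}$. The entropy and the Kullback--Leibler loss are
\[
 S(\theta)=-\sum_y p_\theta(y)\log p_\theta(y),\qquad
 L(\theta,d)=-S(\theta)-\sum_y p_\theta(y)\log p_d(y).
\]
Throughout, $\log0=-\infty$, and a term with coefficient zero is zero. Recall
that $L(\theta,d)\ge0$, with equality exactly when $d=\theta$. The risk is
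\begin{equation}\label{eq:risk}
 R_\delta(\theta)=\sum_x p_\theta(x)L(\theta,\delta_x)
 =-S(\theta)-\sum_{x,y}p_\theta(x)p_\theta(y)\log p_{\delta_x}(y).
\end{equation}

A prior $\pi$ is any probability measure on $[0,1]$, and $E_\pi$ denotes the
average over $\theta\sim\pi$. Put $m_\pi(x)=E_\pi[p_\theta(x)]$, and let
$\delta^\pi_x=E_\pi[\theta p_\theta(x)]/m_\pi(x)$ be the posterior mean, chosen
arbitrarily in $[0,1]$ if $m_\pi(x)=0$. A \emph{latent information prior} is a
maximizer of the conditional mutual information of $\theta$ and $y$ given $x$,
\[
 I(\pi)=\sum_x m_\pi(x)S(\delta^\pi_x)-E_\pi[S].
\]
Since $E_\pi[p_\theta(x)p_\theta(y)]=m_\pi(x)p_{\delta^\pi_x}(y)$, averaging
\eqref{eq:risk} gives
\begin{equation}\label{eq:bayes}
 E_\pi[R_\delta]=I(\pi)+\sum_x m_\pi(x)L(\delta^\pi_x,\delta_x).
\end{equation}
This decomposition is standard; see \citet{Aitchison1975} and
\citet[Eq.~(34)]{Bondaschi2026}. Thus $\delta$ is Bayes for $\pi$ if and only if
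the last sum vanishes, that is,
\begin{equation}\label{eq:cond}
 E_\pi[\theta p_\theta(x)]=\delta_x\,m_\pi(x),\qquad x=0,1.
\end{equation}

\section{Result}

We take the results in Tanaka's order. The main one is Theorem~\ref{thm:latent}.
Section~\ref{sec:complete} is not used afterwards, and a reader interested only
in the minimax decision or the prior may skip it.

\subsection{Minimal complete class}\label{sec:complete}

\begin{theorem}[Tanaka]\label{thm:complete}
The set $\mathcal A=\{\delta:0<\delta_0\le\delta_1<1\}\cup\{(0,1)\}$ is the set
of all admissible decisions, and it is the minimal complete class.
\end{theorem}

The original proof depends on an inequality between products of logarithms,
which is stated there without proof. We avoid it by comparing with a decision
that ignores the observation.

\begin{lemma}\label{lem:constant}
Let $0<\delta_1<\delta_0<1$, and put $\rho=\delta_0-\delta_1$ and
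$c=\delta_0/(1+\rho)$. Then $R_\delta(\theta)>R_{(c,c)}(\theta)$ for all
$\theta\in[0,1]$.
\end{lemma}

\begin{proof}
We have $0<c<1$ and $\delta_x=c-\rho(x-c)$. Hence
\[
 t(x,y):=\frac{p_{\delta_x}(y)}{p_c(y)}=1-\rho\,\frac{(x-c)(y-c)}{c(1-c)},
\]
which is positive and never equal to $1$. Therefore $-\log t>1-t$, and
\[
 R_\delta(\theta)-R_{(c,c)}(\theta)
 =-\sum_{x,y}p_\theta(x)p_\theta(y)\log t(x,y)
 >\rho\,\frac{(\theta-c)^2}{c(1-c)}\ge0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:complete}]
If $\delta$ is on the boundary of the square, its risk is infinite for
$0<\theta<1$. Its remaining risks are $R_\delta(0)=-\log(1-\delta_0)$ and
$R_\delta(1)=-\log\delta_1$, and both vanish exactly when $\delta=(0,1)$. So
$(0,1)$ dominates every other boundary decision. Together with
Lemma~\ref{lem:constant}, this shows that $\mathcal A$ is complete.

By \eqref{eq:cond}, each $\delta\in\mathcal A$ is the unique Bayes decision for
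some prior. For $(c,c)$ take the point mass at $c$, and for $(0,1)$ take equal
masses at $0$ and $1$. Otherwise take the beta prior with parameters
$a=\delta_0/(\delta_1-\delta_0)$ and $b=(1-\delta_1)/(\delta_1-\delta_0)$, whose
posterior mean is $(a+x)/(a+b+1)=\delta_x$. A decision dominating $\delta$ would
be a second Bayes decision, so $\delta$ is admissible. Since every complete
class contains every admissible decision, both assertions follow.
\end{proof}

\subsection{Minimax predictive distribution}

Let $\delta^*=(1/5,4/5)$. Then $p_{\delta^*_x}(y)$ is $4/5$ if $y=x$ and $1/5$
if $y\ne x$. The latter event has probability $2\theta(1-\theta)$, so
\eqref{eq:risk} becomes
\begin{equation}\label{eq:star}
 R_{\delta^*}(\theta)=\log\frac54-g(\theta),\qquad
 g(\theta)=S(\theta)-(4\log2)\,\theta(1-\theta).
\end{equation}
The sign of $g$ is given by the following bound, which appears in
\citet{Topsoe2001}.

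\begin{lemma}\label{lem:entropy}
We have $g\ge0$ on $[0,1]$, with equality exactly at $0$, $1/2$ and $1$.
\end{lemma}

\begin{proof}
Clearly $g(0)=g(1)=0$. For $0<\theta<1$, the series of the logarithm gives
\[
 \frac{S(\theta)}{\theta(1-\theta)}
 =\frac{-\log(1-\theta)}{\theta}+\frac{-\log\theta}{1-\theta}
 =\sum_{k=0}^\infty\frac{\theta^k+(1-\theta)^k}{k+1}.
\]
Each term is convex and symmetric about $1/2$, hence smallest at $1/2$, and the
term $k=2$ is smallest only there. So the left side has its unique minimum at
$1/2$, where it equals $4\log2$.
\end{proof}

For $\delta=\delta^*$, condition \eqref{eq:cond} reads
$E_\pi[\theta-\theta^2]=\frac15E_\pi[1-\theta]$ and
$E_\pi[\theta^2]=\frac45E_\pi[\theta]$. Thus $\delta^*$ is Bayes for $\pi$ if and
only if
\begin{equation}\label{eq:moment}
 E_\pi[\theta]=\frac12,\qquad E_\pi[\theta^2]=\frac25.
\end{equation}
For a prior with masses $1-v-w$, $v$, $w$ at $0$, $1/2$, $1$, these equations are
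$v/2+w=1/2$ and $v/4+w=2/5$. Hence exactly one prior concentrated on the zeros of
$g$ satisfies \eqref{eq:moment}, namely
\begin{equation}\label{eq:prior}
 \pi^*(\{0\})=\pi^*(\{1\})=\frac3{10},\qquad \pi^*(\{1/2\})=\frac25.
\end{equation}
As $m_{\pi^*}(0)=m_{\pi^*}(1)=1/2$, its only Bayes decision is $\delta^*$. By
\eqref{eq:star} and Lemma~\ref{lem:entropy}, every $\delta\ne\delta^*$ therefore
satisfies
\[
 \sup_\theta R_\delta(\theta)\ge E_{\pi^*}[R_\delta]>E_{\pi^*}[R_{\delta^*}]
 =\log\frac54=\sup_\theta R_{\delta^*}(\theta).
\]
We have proved the next two statements.

\begin{theorem}[Tanaka]\label{thm:minimax}
The only minimax decision is $\delta^*=(1/5,4/5)$. Its maximum risk is
$\log(5/4)$.
\end{theorem}

\begin{corollary}[Tanaka]
A prior has a minimax Bayes decision exactly when it satisfies
\eqref{eq:moment}.
\end{corollary}

\begin{remark}
No numerical work is needed to guess $\delta^*$. For $\delta=(d,1-d)$ with
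$0<d<1$, we have $R_\delta(1/2)-R_\delta(0)=\frac12\log\{(1-d)/(4d)\}$, so the
risks at the midpoint and at the endpoints agree only for $d=1/5$.
\end{remark}

\subsection{Latent information prior}

\begin{theorem}[Tanaka]\label{thm:latent}
Among all priors on $[0,1]$, the prior $\pi^*$ in \eqref{eq:prior} is the unique
maximizer of $I$, and $I(\pi^*)=\log(5/4)$.
\end{theorem}

\begin{remark}
The maximum is printed as $\log5$ in \citet{Tanaka2014}. This is a slip in an
additive constant, since $I\le\log2$ for binary $y$. It does not affect the
prior.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:latent}]
Substituting \eqref{eq:star} into \eqref{eq:bayes}, we get, for every prior
$\pi$,
\begin{equation}\label{eq:gap}
 I(\pi)=\log\frac54-E_\pi[g]-\sum_x m_\pi(x)L(\delta^\pi_x,\delta^*_x).
\end{equation}
By Lemma~\ref{lem:entropy}, $E_\pi[g]$ is nonnegative, and it vanishes exactly
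when $\pi$ is concentrated on $\{0,1/2,1\}$. The sum is nonnegative, and it
vanishes exactly when \eqref{eq:moment} holds. We have seen that the two
conditions hold together if and only if $\pi=\pi^*$.
\end{proof}

Identity \eqref{eq:gap} also explains why the latent information prior is
discrete, although many priors with densities give the minimax decision. Every
prior satisfying \eqref{eq:moment} falls short of the maximal information by
exactly $E_\pi[g]$, and this is positive as soon as any mass lies outside the
three zeros of $g$.

\begin{thebibliography}{9}

\bibitem[Aitchison(1975)]{Aitchison1975}
Aitchison, J. (1975). Goodness of prediction fit.
\emph{Biometrika} \textbf{62}, 547--554.

\bibitem[Bernardo(1979)]{Bernardo1979}
Bernardo, J. M. (1979). Reference posterior distributions for Bayesian
inference. \emph{J. R. Statist. Soc. B} \textbf{41}, 113--147.

\bibitem[Bondaschi and Gastpar(2026)]{Bondaschi2026}
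Bondaschi, M. and Gastpar, M. (2026). Batch universal prediction via
conditional additive smoothing. arXiv:2610.41859.

\bibitem[Favano et~al.(2026)]{Favano2026}
Favano, A., Baniasadi, M., Zieder, I., Barletta, L. and Dytso, A. (2026).
The binomial channel: on capacity, optimal inputs, and beta-binomial
approximation. arXiv:2607.02683.

\bibitem[Ferguson(1967)]{Ferguson1967}
Ferguson, T. S. (1967). \emph{Mathematical Statistics: A Decision Theoretic
Approach}. Academic Press, New York.

\bibitem[Komaki(2011)]{Komaki2011}
Komaki, F. (2011). Bayesian predictive densities based on latent information
priors. \emph{J. Statist. Plann. Inference} \textbf{141}, 3705--3715.

\bibitem[Tanaka(2014)]{Tanaka2014}
Tanaka, F. (2014). An analytic example of latent information prior.
arXiv:1410.2961.

\bibitem[Tops{\o}e(2001)]{Topsoe2001}
Tops{\o}e, F. (2001). Bounds for entropy and divergence for distributions over
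a two-element set. \emph{J. Inequal. Pure Appl. Math.} \textbf{2}(2),
Article~25.

\bibitem[Tops{\o}e(2006)]{Topsoe2006}
Tops{\o}e, F. (2006). Entropy lower bounds related to a problem of universal
coding and prediction. \emph{J. Inequal. Pure Appl. Math.} \textbf{7}(2),
Article~59.

\end{thebibliography}

\end{document}
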